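\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm, mathtools, amssymb, enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\err}{\mathrm{err}}

\title{A Sharp Trade-off Between Smoothness and Error Accumulation\\ for Inexact First-Order Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A first-order method designed for exact information can be run on an inexact oracle if the replies are corrected, as they arrive, into exact values and gradients of one function close to the objective. \citet*{kerger2024} gave such a correction for smooth convex objectives on $\R^d$. Over $T$ queries answered with accuracy $\eta$, it multiplies the smoothness constant by $O(\sqrt{dT})$ and changes the objective by $O(\eta T)$. As a result, it does not preserve accelerated rates.

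We determine how much of this loss is necessary. Suppose that the oracle is consulted only at the query points and that the smoothness constant may grow by a factor $K \gtrsim \log^2 T$. For small $\eta$, the least error attainable uniformly in the dimension is of order $\eta(1+T/K^2)$. The lower bound holds for every $K$, even when all gradients are exact. Either of two relaxations removes the accumulation while keeping $K$ constant: making $O(\log T)$ oracle calls per query, or dropping convexity. The first transfers accelerated rates with a logarithmic overhead. The second gives a transfer theorem for smooth nonconvex optimization and a version of Kirszbraun's theorem for noisy data that arrive online.
\end{abstract}

\section{Introduction}

The values and gradients used to train a model are often available only approximately, because they are compressed, aggregated robustly, or obtained by solving an inner problem. Consider the problem
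\[
\min_{x \in X} f(x),
\]
where $X$ is a known subset of the ball $B_R$ of radius $R$ about the origin of $\R^d$, and $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. The usual approach to inexact information is to analyze one algorithm at a time. This has been done for gradient, proximal and accelerated methods by \citet{daspremont2008}, \citet*{schmidt2011}, \citet*{devolder2014} and, recently, \citet*{gaucher2026}.

\citet{kerger2024} proposed a reduction that treats all algorithms at once. A procedure placed between the algorithm and the oracle alters each reply so that the whole transcript is exact for some function $h$ near $f$. The algorithm then minimizes $h$ with its original guarantee. This covers cutting-plane, projection-free and mixed-integer methods without any knowledge of how they work. Two quantities measure the cost: the factor $K$ by which the smoothness constant of $h$ exceeds $L$, and the uniform distance $A$ between $h$ and $f$. For convex $f$, $T$ queries and oracle accuracy $\eta \le LR^2/(5T)$, their Theorem 2.3 has
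\[
K = \sqrt{d}\,\bigl(4\sqrt{5(T+1)}+3\bigr), \qquad A = O(\eta T).
\]
They observe that this does not recover acceleration: the rate $LR^2/T^2$ becomes $\sqrt{d}\,LR^2/T^{3/2} + \eta T$. This leaves open which pairs $(K,A)$ are attainable.

In this paper we show that, when the oracle is consulted only at the points requested by the algorithm, the optimal error in high dimension is
\begin{equation}\label{eq:main}
A \asymp \eta\left(1 + \frac{T}{K^2}\right) \qquad \text{whenever } K \ge 64\log_2^2(2T) \text{ and } \eta \le \frac{LR^2}{T^2}.
\end{equation}
The implied constants are absolute. Thus the factor $\sqrt d$ is never needed, and $K \asymp \sqrt{T}$ is necessary and sufficient for an error of order $\eta$. The lower bound is of a different kind from that of \citet{devolder2014}, who show that fast methods must accumulate error under a weaker oracle. Our hard instance has exact gradients, and the accumulation comes entirely from having to report a consistent transcript. We also show that $K = 64$ and $A = 50\eta$ are attainable with $\lceil \log_2 T\rceil$ oracle calls per query. For smooth functions with no convexity requirement, one call per query gives $K=9$ and an error independent of $T$.

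The paper is organized as follows. Section \ref{sec:problem} defines the problem, and Section \ref{sec:exact} collects what we need about interpolation of exact data. Sections \ref{sec:base} and \ref{sec:double} prove the upper bounds for convex functions, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:nonconvex} treats nonconvex functions and Lipschitz maps. We apply the results to accelerated methods in Section \ref{sec:app} and end with the questions that remain.

\subsection{Online Interpolation Problem}\label{sec:problem}

Let $|\cdot|$ denote the Euclidean norm. The \emph{jet} of a differentiable function $h$ at $x$ is the affine function
\[
J_x h(y) := h(x) + \nabla h(x)\cdot(y-x).
\]
An \emph{$(\eta,\zeta)$-oracle} for $f$, called at $x \in \R^d$, returns a pair $(\widetilde v, \widetilde g)$ with
\[
|\widetilde v - f(x)| \le \eta, \qquad |\widetilde g - \nabla f(x)| \le \zeta.
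\]
The errors are otherwise arbitrary. For convex $f$ we follow \citet{kerger2024} in taking $\eta>0$ and $\zeta = \eta/(2R)$.

A \emph{procedure} is a deterministic rule that knows $d, L, R, T$ and the accuracy of the oracle. In each round $t = 1,\dots,T$ it receives a query $x_t \in B_R$, calls the oracle, and reports an affine function $P_t$ before seeing the next query. It is \emph{passive} if it makes one call per round, at $x_t$. We say that it \emph{achieves $(K,A)$} if, for every convex $L$-smooth $f:\R^d\to\R$, every sequence of queries and all valid replies, there is a convex $KL$-smooth $h:\R^d\to\R$ such that
\begin{equation}\label{eq:goal}
J_{x_t} h = P_t \quad (1 \le t \le T), \qquad \sup_{B_R}|h-f| \le A.
\end{equation}
Since this is required for every sequence, it covers queries that depend on earlier reports. We count oracle calls only, and assume that auxiliary convex programs are solved exactly.

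\subsection{Interpolation of Exact Data}\label{sec:exact}

Whether given values and gradients come from a smooth function can be decided one pair of points at a time.

\begin{thm}[\citealp{wells1973}; \citealp{legruyer2009}]\label{thm:wells}
Let $E \subset \R^d$ be closed, and let $v_a \in \R$ and $g_a \in \R^d$ be given for $a \in E$. There is an $L$-smooth $f:\R^d \to \R$ with $f(a) = v_a$ and $\nabla f(a) = g_a$ on $E$ if and only if
\[
v_b \le v_a + \tfrac12 (g_a+g_b)\cdot(b-a) + \tfrac{L}{4}|a-b|^2 - \tfrac{1}{4L}|g_a-g_b|^2 \quad \text{for all } a,b \in E.
\]
\end{thm}

The convex counterpart is due to \citet*{taylor2017} and \citet{azagra2017}. Affine functions $P_i$ are the jets of a convex $\Lambda$-smooth function at points $x_i$ exactly when $P_j \le P_i + \frac{\Lambda}{2}|\cdot - x_i|^2$ for all $i,j$. Here and below, inequalities between functions hold on all of $\R^d$ unless a domain is named.

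We use this result in a constructive form. A \emph{$\Lambda$-paraboloid} with \emph{vertex} $p$ is a function $c + \frac{\Lambda}{2}|\cdot-p|^2$. A $\Lambda$-smooth function $G$ lies below each of its \emph{tangent paraboloids} $J_xG + \frac{\Lambda}{2}|\cdot-x|^2$, and the one at $x$ has vertex $x - \nabla G(x)/\Lambda$. Let $\cA$ be a nonempty family of affine functions that lies below some $\Lambda$-paraboloid, as every finite family does. Define $W_\Lambda[\cA]$ to be the pointwise infimum of all $\Lambda$-paraboloids above $\cA$. This is a regularization of the type introduced by \citet{lasry1986}. Its properties are standard, and we include the short proof.

\begin{lem}\label{lem:env}
The function $W = W_\Lambda[\cA]$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item It is the least convex $\Lambda$-smooth function above $\cA$.
\item If $P \in \cA$ and $\cA$ lies below $P + \frac{\Lambda}{2}|\cdot-x|^2$, then $J_xW = P$.
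\item If $\cA$ is finite, then every gradient of $W$ lies in the convex hull of $\{\nabla \ell : \ell \in \cA\}$.
\item Let $U$ be the tangent paraboloid of $W$ at $x$, with vertex $p$. If $\cA' \supset \cA$ lies below $U + \gamma$, then the vertex $p'$ of the tangent paraboloid of $W_\Lambda[\cA']$ at $x$ satisfies $|p'-p|^2 \le 2\gamma/\Lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
The paraboloid $c + \frac{\Lambda}{2}|\cdot-p|^2$ lies above $\cA$ if and only if
\[
c \ge \varphi(p) := \sup_{\ell \in \cA}\Bigl\{\ell(p) + \frac{|\nabla \ell|^2}{2\Lambda}\Bigr\}.
\]
The function $\varphi$ is proper, closed and convex, and $W(x) = \min_p \{\varphi(p) + \frac{\Lambda}{2}|x-p|^2\}$ is its Moreau envelope. Hence $W$ is convex and $\Lambda$-smooth, and the unique minimizer $p$ satisfies $\nabla W(x) = \Lambda(x-p) \in \partial\varphi(p)$ \citep{moreau1965}. This gives (iii). Any $\Lambda$-smooth function above $\cA$ is the infimum of its tangent paraboloids, all of which lie above $\cA$. This gives (i). In (ii), $W$ lies between two functions that have the jet $P$ at $x$. For (iv), strong convexity of the minimization and the inclusion $\cA \subset \cA'$ give
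\[
W(x) + \tfrac{\Lambda}{2}|p'-p|^2 \le \varphi(p') + \tfrac{\Lambda}{2}|x-p'|^2 \le W_\Lambda[\cA'](x) \le U(x)+\gamma = W(x)+\gamma. \qedhere
\]
\end{proof}

We also use the fact that a nonnegative $\Lambda$-smooth function $u$ satisfies $|\nabla u|^2 \le 2\Lambda u$. In particular, if $G$ is $\Lambda$-smooth and $\ell \le G$ is affine, then
\begin{equation}\label{eq:slope}
|\nabla \ell - \nabla G(x)|^2 \le 2\Lambda\bigl(G(x) - \ell(x)\bigr) \quad \text{for all } x.
\end{equation}

\section{Interpolation of Inexact Data}

Replacing $f$ by $f(R\,\cdot)/(LR^2)$, we take $L = R = 1$ in the proofs of Sections \ref{sec:base}--\ref{sec:lower}. The gradient error is then at most $\eta/2$. For the upper bounds we have $\eta \le 1$, and we compare the reports with the function
\[
F(y) := f(y) + \eta\bigl(7 + \sqrt{1+|y|^2}\,\bigr).
\]
It is convex and $2$-smooth, and it satisfies $F \le f + 9\eta$ on $B_1$ and $F \le f + 10\eta$ on $B_2$. Call a procedure \emph{$(K,c)$-admissible} if its reports are always the jets, at the queries, of a convex $K$-smooth function $h$ with
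\[
F - c \le h \le F \quad \text{on } \R^d.
\]
If $c \ge 9\eta$, such a procedure achieves $(K,c)$. It also nearly preserves Lipschitz constants. If $f$ is $M$-Lipschitz, then $F$ is $(M+\eta)$-Lipschitz, and so is every convex function below $F$.

We first build an admissible procedure for a limited number of rounds. We then show how to double that number, and finally prove that the resulting error is optimal.

\subsection{A Procedure Without Accumulation}\label{sec:base}

Fix $K$ and a number $k$ of calls per round. Associate with each report the paraboloid
\[
Q_s := P_s + \tfrac{K}{2}|\cdot - x_s|^2 .
\]
In round $t$, set $q_1 := x_t$ and carry out the following steps for $j = 1,\dots,k$.
\begin{enumerate}
\item Call the oracle at $q_j$ and receive $(\widetilde v, \widetilde g)$. Let $\ell_j$ maximize $\ell(q_j)$ over the affine functions $\ell$ such that
\begin{equation}\label{eq:program}
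|\nabla \ell - \widetilde g| \le \eta/2, \qquad \ell(q_j) \le \widetilde v + \eta, \qquad \ell \le Q_s \ \text{ for all } s<t,
\end{equation}
and, if $j \ge 2$,
\begin{equation}\label{eq:cap}
\ell(q_j) \le \ell_{j-1}(q_j) + \tfrac12 r_{j-1}^2 .
\end{equation}
\item Let $W_j := W_K[\{P_1,\dots,P_{t-1},\ell_1,\dots,\ell_j\}]$, and let $U_j$ be its tangent paraboloid at $x_t$, with vertex $p_j$.
\item Set $q_{j+1} := p_j + \nabla\ell_j/K$ and $r_j := |q_{j+1}-q_j| + 2\eta$.
\end{enumerate}
Then report $P_t := J_{x_t}W_k$, so that $Q_t = U_k$. For $k=1$ the procedure is passive.

Step 1 is a convex program in $d+1$ variables, with ties broken by any fixed rule. Taking the jets as variables under pairwise interpolation constraints is the device used by \citet*{gustafson2018} for batch regression. In our setting the difficulty is to keep later programs feasible, and for this each $Q_t$ must stay almost above $f$. The point $q_{j+1}$ is where $U_j$ comes closest to $\ell_j$, so it estimates where that requirement is tightest.

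\begin{lem}\label{lem:base}
Let $n,k \ge 1$, $\eta \le 1/\max\{n,k\}$ and $K \ge 32\, n^{1/(k+1)}$. Over $n$ rounds, the procedure above is well defined and $(K, 50\eta)$-admissible.
\end{lem}

\begin{proof}
Put $c_t := 40\eta t/n$. We prove by induction that, after round $t$,
\begin{equation}\label{eq:inv}
P_s \le Q_{s'}, \qquad P_s \le F, \qquad Q_s \ge f - c_t \qquad \text{for all } s,s' \le t.
\end{equation}
Assume this for $t-1$, and write $c := c_{t-1} \le 40\eta$.

\emph{Feasibility.} We claim that $J_{q_j}f - c$ is feasible in the $j$th program. It satisfies \eqref{eq:program}, because it lies below $f-c$ and $f - c \le Q_s$. Whenever it is feasible, the maximum is attained and $\ell_j(q_j) \ge f(q_j)-c$. Since also $|\nabla\ell_j - \nabla f(q_j)| \le \eta$, smoothness of $f$ gives
\begin{equation}\label{eq:key}
f(y) - c \le \ell_j(y) + \tfrac12\bigl(|y-q_j|+\eta\bigr)^2 \quad \text{for all } y.
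\end{equation}
Taking $y = q_{j+1}$ verifies \eqref{eq:cap} for the next program, so the claim follows by induction on $j$. In the other direction, \eqref{eq:program} and convexity give $\ell_j(y) \le f(y) + 2\eta + \eta|y-q_j|$. Hence
\begin{equation}\label{eq:belowF}
\ell_j \le F \quad \text{provided that } |q_j| \le 5.
\end{equation}

\emph{The first step.} By \eqref{eq:belowF} and Lemma \ref{lem:env}(i), both $\ell_1$ and $J_{x_t}W_1$ lie below $F$. At $x_t$ both are at least $f(x_t) - c \ge F(x_t) - 49\eta$. By \eqref{eq:slope}, both gradients are within $14\sqrt\eta$ of $\nabla F(x_t)$. Therefore
\[
\rho := |q_2-q_1| = \frac{|\nabla\ell_1 - \nabla W_1(x_t)|}{K} \le \frac{28\sqrt\eta}{K} \le 1.
\]

\emph{Later steps.} The function $U_j - \ell_j$ is a nonnegative $K$-paraboloid with vertex $q_{j+1}$, so
\begin{equation}\label{eq:gap}
U_j \ge \ell_j + \tfrac{K}{2}|\cdot - q_{j+1}|^2 .
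\end{equation}
For $j<k$ we have $|\nabla\ell_{j+1} - \nabla\ell_j| \le r_j$. Together with \eqref{eq:cap} and \eqref{eq:gap}, this gives
\[
\ell_{j+1} \le \ell_j + \tfrac12 r_j^2 + r_j|\cdot - q_{j+1}| \le U_j + \tfrac12 r_j^2 + \tfrac{1}{2K}r_j^2 \le U_j + r_j^2 .
\]
Lemma \ref{lem:env}(iv) yields $|p_{j+1}-p_j| \le r_j\sqrt{2/K}$. With $\theta := 2/\sqrt K \le 1/2$, it follows that
\[
r_{j+1} \le \bigl(\sqrt{2/K} + 1/K\bigr) r_j + 2\eta \le \theta r_j + 2\eta,
\]
and hence $r_j \le \theta^{j-1}\rho + 4\eta$ for $1 \le j \le k$. Summing the step lengths $r_j - 2\eta$ gives $|q_j| \le 1 + 2\rho + 2k\eta \le 5$. Thus every $\ell_j$ lies below $F$.

\emph{The induction step.} The family defining $W_k$ lies below $F$ and below every $Q_s$ with $s<t$. The same is then true of $W_k$ and of $P_t \le W_k$. Also $Q_t \ge W_k \ge P_s$ for $s \le t$. This proves the first two parts of \eqref{eq:inv}. By \eqref{eq:key} and \eqref{eq:gap},
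\[
f - c \le \ell_k + \tfrac12\bigl(|\cdot - q_{k+1}| + r_k\bigr)^2 \le \ell_k + |\cdot-q_{k+1}|^2 + r_k^2 \le Q_t + r_k^2 .
\]
The third part follows, because
\[
r_k^2 \le 2\theta^{2k-2}\rho^2 + 32\eta^2 \le 98\,\eta\,(4/K)^{k+1} + \frac{32\eta}{n} \le \frac{98\eta}{64n} + \frac{32\eta}{n} \le \frac{40\eta}{n}.
\]

\emph{The interpolant.} Fix $s \le n$. The function $Q_s - F$ is $(K-2)$-strongly convex. By \eqref{eq:slope} and \eqref{eq:inv}, its gradient at $x_s$ has norm at most $14\sqrt\eta$. Its minimizer is therefore within $14/(K-2) \le 1$ of $x_s$ and lies in $B_2$. On $B_2$ we have $Q_s \ge f - 40\eta \ge F - 50\eta$, so $Q_s \ge F - 50\eta$ everywhere. Now let
\[
h := W_K\bigl[\{P_1,\dots,P_n\} \cup \{J_yF - 50\eta : y \in \R^d\}\bigr].
\]
This family lies below $F$ and below every $Q_s$. Lemma \ref{lem:env}(i) and (ii) give $F-50\eta \le h \le F$ and $J_{x_s}h = P_s$.
\end{proof}

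Taking $n=T$ and undoing the normalization gives our first result.

\begin{thm}\label{thm:calls}
Let $\eta \le LR^2/T$ and $1 \le k \le T$. In every dimension, a procedure with $k$ calls per round achieves $\bigl(32\,T^{1/(k+1)},\, 50\eta\bigr)$. In particular:
\begin{enumerate}[label=(\roman*)]
\item a passive procedure achieves $(32\sqrt T, 50\eta)$;
\item for $T \ge 2$, a procedure with $\lceil\log_2 T\rceil$ calls per round achieves $(64, 50\eta)$.
\end{enumerate}
\end{thm}

\subsection{Doubling the Horizon}\label{sec:double}

For $k=1$, Lemma \ref{lem:base} covers about $K^2$ rounds. Its bound on the loss in a round is proportional to the error already incurred, so running the same argument for longer would give an exponential bound. We instead start a fresh copy of the procedure, lower its reports, and join them to the old ones by a smoothed maximum. A smoothed maximum acts on function values, so its jet at $x_t$ needs no information from other points. Repeating this step arranges the past in dyadic blocks, as in the logarithmic method of \citet{bentley1980}.

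\begin{lem}\label{lem:double}
Suppose that a passive procedure is $(K,c)$-admissible over $n$ rounds, and let $0<w\le c$. Then some passive procedure is $(K + 18c/w,\ 2c+w)$-admissible over $2n$ rounds.
\end{lem}

\begin{proof}
Run the given procedure for the first $n$ rounds, and set $m := W_K[\{P_1,\dots,P_n\}]$. This function is determined by the reports. By admissibility and Lemma \ref{lem:env},
\[
m \le F, \qquad J_{x_s}m = P_s, \qquad m(x_s) \ge F(x_s)-c \qquad (s \le n).
\]
Pass the remaining queries to a fresh copy of the procedure. Its outputs are the jets of some convex $K$-smooth $h'$ with $F-c \le h' \le F$. Define
\[
\psi(z) := \begin{cases} 0, & z \le -w,\\ (z+w)^2/(4w), & |z| \le w,\\ z, & z \ge w,\end{cases}
\qquad S(a,b) := a + \psi(b-a), \qquad h := S(m,\ h'-c-w).
\]
In round $t>n$, report $J_{x_t}h$. It can be computed from $m$ and the output $J_{x_t}h'$ of the fresh copy.

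The function $S$ is convex, nondecreasing in each argument, and satisfies $S(a,b) \ge b$. Hence $h$ is convex and
\[
F - 2c - w \le h \le S(F, F-c-w) = F.
\]
Write $z := h'-c-w-m$ and $\lambda := \psi'(z) \in [0,1]$, so that $\nabla h = (1-\lambda)\nabla m + \lambda\nabla h'$. For $s \le n$ we have $z(x_s) \le -w$, and so $J_{x_s}h = J_{x_s}m = P_s$.

It remains to bound the smoothness constant. At a point where $|z| \le w$, we have $F - m \le 2c+2w \le 4c$ and $F - h' \le c$. The jets of $m$ and $h'$ lie below $F$, so \eqref{eq:slope} gives
\[
|\nabla z| \le |\nabla m - \nabla F| + |\nabla h' - \nabla F| \le 4\sqrt c + 2\sqrt c
\]
at that point. Where $|z|>w$, the weight $\lambda$ is locally constant. Since $\nabla h$ is locally Lipschitz and $\psi'$ is $1/(2w)$-Lipschitz, the second derivative of $h$ along any unit-speed line is almost everywhere at most $K + 36c/(2w)$. A convex function with this property is $(K+18c/w)$-smooth.
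\end{proof}

We can now prove the upper bound in \eqref{eq:main}.

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $\eta \le LR^2/T$ and $K \ge 64\log_2^2(2T)$. In every dimension, a passive procedure achieves
\[
\Bigl(K,\ C\eta\bigl(1 + T/K^2\bigr)\Bigr).
\]
\end{thm}

\begin{proof}
Let $n := \min\{T, \lfloor (K/64)^2\rfloor\} \ge 1$. Lemma \ref{lem:base} with $k=1$ gives a passive procedure that is $(K/2, 50\eta)$-admissible over $n$ rounds. If $n = T$, we are done. Otherwise $n \ge K^2/2^{13}$, and $I := \lceil\log_2(T/n)\rceil$ satisfies $1 \le I \le \log_2(2T)$. Apply Lemma \ref{lem:double} $I$ times, always with $w = c/I$ for the current value of $c$. The resulting procedure covers at least $T$ rounds. Its smoothness constant is $K/2 + 18I^2 \le K$, and its final value of $c$ is
\[
50\eta\,(2+1/I)^I \le 50\sqrt e\;2^I\eta \le 200\,\eta\, T/n \le C\eta\,T/K^2. \qedhere
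\]
\end{proof}

\subsection{A Matching Lower Bound}\label{sec:lower}

The lower bound rests on the fact that a procedure cannot report a gradient far outside the convex hull of the gradients it has seen.

\begin{lem}\label{lem:hull}
Suppose that a passive procedure achieves $(K,A)$. In any run on a convex $1$-smooth $f$, if $|x_t| \le 1/2$, then
\[
\nabla P_t\cdot \xi \le \max_{s \le t}\nabla f(x_s)\cdot \xi + 4A|\xi| \quad \text{for all } \xi \in \R^d.
\]
\end{lem}

\begin{proof}
Let $f_t := W_1[\{J_{x_1}f,\dots,J_{x_t}f\}]$. By Lemma \ref{lem:env}(ii), $f_t$ has the same jets as $f$ at $x_1,\dots,x_t$. The first $t$ rounds are therefore also the start of a valid run on $f_t$. Completing that run arbitrarily, we obtain a convex $h_t$ with $J_{x_t}h_t = P_t$ and $|h_t - f_t| \le A$ on $B_1$. For $|\xi| = 1/2$,
\[
\nabla P_t\cdot\xi \le h_t(x_t+\xi) - h_t(x_t) \le f_t(x_t+\xi) - f_t(x_t) + 2A \le \max_{s\le t}\nabla f(x_s)\cdot\xi + 2A,
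\]
where the last step is Lemma \ref{lem:env}(iii). The general case follows by homogeneity.
\end{proof}

We use a resisting oracle in the sense of \citet{nemirovski1983}. It works in stages, each of which lowers $h-f$ by about $\eta/K$ in $O(K)$ rounds. A stage begins with a query at which the true value is uncertain by about $\eta$. If the procedure reports a low value, the oracle decides that the true value is high. If it reports a high value, then it has committed to a high supporting plane. The oracle leads the queries along a curve on which $h$ must stay near that plane while $f$ becomes steep in a transverse direction. At the end of the curve, smoothness prevents $h$ from turning upward as fast as $f$ rises.

\begin{thm}\label{thm:lower}
Let $K \ge 1$, $d \ge T/K$ and $\eta \le KLR^2/T^2$. If a passive procedure achieves $(K,A)$, then
\[
A \ge \eta\,\max\Bigl\{1,\ \frac{T}{25000\,K^2}\Bigr\}.
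\]
This holds even if the procedure is only required to work for oracles whose gradients are exact.
\end{thm}

\begin{proof}
The reply $(0,0)$ is valid for both constant functions $\pm\eta$, so $A \ge \eta$. We may therefore assume that $T \ge 12K$. Set
\[
I := \Bigl\lfloor\frac{T}{12K}\Bigr\rfloor, \qquad n := \lceil 8K\rceil, \qquad \sigma := \frac{\eta}{32K}, \qquad \alpha := \sqrt\sigma, \qquad N := \frac{\eta}{\alpha} = \sqrt{32K\eta}, \qquad \tau := 4A .
\]
The hypothesis $\eta \le K/T^2$ gives $IN \le 1/2$. Let $H:\R\to\R$ vanish on $(-\infty,0]$ and have derivative $\min\{u,\alpha\}$ at $u \ge 0$. Consider two convex $1$-smooth functions on $\R^2$,
\[
\phi^{+}(u,v) := H(u), \qquad \phi^{-}(u,v) := H(u-N+\alpha) + \tfrac12 v^2 .
\]
Both have zero value and gradient at the origin. At $(N,0)$ both have gradient $(\alpha,0)$, and their values are $\eta-\sigma/2$ and $\sigma/2$, respectively.

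The objective $f$ is a sum of $I$ such functions acting on disjoint pairs of coordinates. The $i$th term is chosen during stage $i$. That stage starts from a point $o_i$ whose pairs $i,\dots,I$ are zero, with $o_1 = 0$, and its queries differ from $o_i$ only in the $i$th pair. Terms chosen later therefore do not affect its replies. Each stage uses at most $n+3 \le 12K$ rounds, and leftover rounds query the origin. Every pair of coordinates will have norm at most $N$, so all queries lie in $B_{1/2}$.

Let $h$ satisfy \eqref{eq:goal} for the completed run, and put $e_i := h(o_i) - f(o_i)$. We describe stage $i$ and show that
\begin{equation}\label{eq:drop}
e_{i+1} - e_i \le -\sigma/2 + 7\tau N .
\end{equation}
Denote points by their $i$th pair $(u,v)$, and let $\bar h$ be the restriction of $h - h(o_i)$ to this plane.

Query $(0,0)$ and then $(N,0)$. At $(N,0)$ the oracle returns the exact gradient and the value $f(o_i)$, which is valid for either choice of the $i$th term. All other replies are exact. The two reports reveal $\bar h(N,0)$.

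\emph{Case 1: $\bar h(N,0) \le \eta-\sigma$.} Choose $\phi^+$ and $o_{i+1} := (N,0)$. Then $e_{i+1}-e_i \le -\sigma/2$.

\emph{Case 2: $\bar h(N,0) > \eta-\sigma$.} Choose $\phi^-$. Put $y_0 := (0,0)$, and query in order the points
\[
y_j = (u_j,v_j), \qquad u_j := \frac{j(j+1)}{2n^2}N, \qquad v_j := \frac jn\sqrt\eta \qquad (j = 1,\dots,n).
\]
Finally query $o_{i+1} := y_n + (0,\delta)$, where $\delta := \sqrt\eta/(2K)$. We have $u_n \le \frac{9}{16}N \le N-\alpha$ and $v_n + \delta \le \frac32\sqrt\eta \le \frac13 N$. Thus these points have norm at most $N$, and $\nabla\phi^-(y_j) = (0,v_j)$.

When $y_j$ is answered, the $i$th pairs of the gradients seen so far are $(0,0)$, $(\alpha,0)$ and $(0,v_1),\dots,(0,v_j)$. The curve was chosen so that
\[
\alpha(u_j-u_{j-1}) = \frac{j\eta}{n^2} = v_j(v_j-v_{j-1}).
\]
Convexity and Lemma \ref{lem:hull} therefore give
\[
\bar h(y_j) - \bar h(y_{j-1}) \le \nabla\bar h(y_j)\cdot(y_j-y_{j-1}) \le \alpha(u_j-u_{j-1}) + \tau|y_j-y_{j-1}|.
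\]
The total length of these steps is at most $u_n+v_n \le 2N$, so
\begin{equation}\label{eq:curve}
\bar h(y_n) \le \alpha u_n + 2\tau N .
\end{equation}

Let $\ell$ be the jet of $\bar h$ at $(N,0)$. When it was reported, only the pairs $(0,0)$ and $(\alpha,0)$ had been seen. Lemma \ref{lem:hull} gives $\partial_u\ell \le \alpha+\tau$ and $|\partial_v\ell| \le \tau$. Hence
\[
\ell(y_n) \ge \eta - \sigma - (\alpha+\tau)(N-u_n) - \tau v_n \ge \alpha u_n - \sigma - 2\tau N .
\]
The function $D := \bar h - \ell$ is nonnegative and $K$-smooth, and by \eqref{eq:curve} it satisfies $D(y_n) \le \sigma + 4\tau N$. Its second difference at $y_n$ gives
\[
D(y_n + (0,\delta)) \le 2D(y_n) - D(y_n - (0,\delta)) + K\delta^2 \le 2D(y_n) + K\delta^2 .
\]
Since $K\delta^2 = 8\sigma$ and $\alpha u_n = \frac\eta2 + \frac{\eta}{2n} \le \frac\eta2 + 2\sigma$, we obtain
\[
\bar h(o_{i+1}) \le \bar h(y_n) + \tau\delta + D(y_n) + K\delta^2 \le \frac\eta2 + 11\sigma + 7\tau N .
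\]
On the other hand, $\phi^-(o_{i+1}) = \frac12(\sqrt\eta+\delta)^2 \ge \frac\eta2 + 16\sigma$. Thus $e_{i+1}-e_i \le -5\sigma + 7\tau N$, which proves \eqref{eq:drop}.

Summing \eqref{eq:drop} over the stages and using $|e_i| \le A$ gives
\[
-2A \le -\frac{I\sigma}{2} + 28AIN \le -\frac{I\sigma}{2} + 14A .
\]
Since $I \ge T/(24K)$, we conclude that $A \ge I\sigma/32 \ge \eta T/(24576K^2)$. Every run used here, including those in Lemma \ref{lem:hull}, has exact gradients.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together prove \eqref{eq:main}.

\subsection{Giving Up Convexity Instead of Smoothness}\label{sec:nonconvex}

Lemma \ref{lem:hull} depends on the convexity of $h$. Without that requirement, an error in a reported gradient has only a local effect. One reply then certifies an entire neighborhood of jets, and this neighborhood contains the true jet at the point that Section \ref{sec:base} had to locate with further calls.

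\begin{thm}\label{thm:nonconvex}
There is a passive procedure with the following property. Let $f:\R^d\to\R$ be $L$-smooth and not necessarily convex. For any $(\eta,\zeta)$-oracle and any finite or infinite sequence of queries in $\R^d$, the reports are the jets of a $9L$-smooth function $h$ such that, on all of $\R^d$,
\[
0 \le h - f \le 10\bigl(\eta + \zeta^2/L\bigr), \qquad |\nabla h - \nabla f| \le 10\sqrt{L\eta+\zeta^2}.
\]
\end{thm}

\begin{proof}
Dividing by $L$, assume that $L = 1$, and put $A := 10(\eta+\zeta^2)$. The function $G := f + \frac92|\cdot|^2$ is $8$-strongly convex and $10$-smooth, and the oracle for $f$ provides an $(\eta,\zeta)$-oracle for $G$. We construct jets $P_t$ for $G$ and report $P_t - J_{x_t}(\frac92|\cdot|^2)$. Write $Q_s := P_s + 9|\cdot-x_s|^2$.

Given the reply $(\widetilde v,\widetilde g)$ for $G$ at $x_t$, let $\cA_t$ be the set of all affine $\ell$ such that
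\begin{equation}\label{eq:cand}
\ell(x_t) + \tfrac1{16}\bigl(|\nabla\ell - \widetilde g| + \zeta\bigr)^2 \le \widetilde v - \eta + A, \qquad \ell \le Q_s \ \text{ for all } s<t.
\end{equation}
Set $W := W_{18}[\cA_t \cup \{P_1,\dots,P_{t-1}\}]$ and $P_t := J_{x_t}W$. We show by induction that this is well defined and that
\begin{equation}\label{eq:inv2}
P_s \le Q_{s'}, \qquad P_s \le G + A, \qquad Q_s \ge G \qquad \text{for all } s,s' \le t.
\end{equation}

By strong convexity, every $\ell \in \cA_t$ satisfies
\[
\ell - G \le \ell(x_t) - G(x_t) + \tfrac1{16}|\nabla\ell - \nabla G(x_t)|^2 \le A .
\]
We next claim that
\begin{equation}\label{eq:thick}
J_yG \in \cA_t \quad \text{whenever} \quad \Delta := |\nabla G(y) - \nabla G(x_t)| \le \sqrt{32A}.
\end{equation}
The second condition in \eqref{eq:cand} holds because $J_yG \le G \le Q_s$. By \eqref{eq:slope}, the left side of the first condition is at most
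\[
G(x_t) - \frac{\Delta^2}{20} + \frac{(\Delta+2\zeta)^2}{16} \le G(x_t) + \frac{\Delta^2}{40} + \frac32\zeta^2 \le G(x_t) + A - 2\eta,
\]
where we used $\zeta\Delta/4 \le \Delta^2/80 + 5\zeta^2/4$. This proves \eqref{eq:thick}. In particular, $J_{x_t}G \in \cA_t$.

It follows that $W$ is well defined and lies below $G+A$ and below every earlier $Q_s$. Since $P_t \le W \le Q_t$, the first two parts of \eqref{eq:inv2} hold. For the third, $P_t \le G+A$ and $P_t(x_t) \ge G(x_t)$, so \eqref{eq:slope} gives $|\nabla P_t - \nabla G(x_t)|^2 \le 20A$. The function $Q_t - G$ is $8$-strongly convex, so its minimizer $y$ satisfies $|y-x_t| \le \sqrt{20A}/8$. At this point $\Delta^2 \le 100\cdot 20A/64 \le 32A$. By \eqref{eq:thick},
\[
Q_t(y) \ge W(y) \ge J_yG(y) = G(y).
\]
Hence $Q_t \ge G$ everywhere, which completes the induction.

Let $\overline W$ be the envelope $W_{18}$ of all the $P_t$ together with all jets of $G$. By \eqref{eq:inv2} and Lemma \ref{lem:env}, it has the jet $P_t$ at $x_t$ and satisfies $G \le \overline W \le G+A$. Since $\overline W$ is convex and $18$-smooth, $h := \overline W - \frac92|\cdot|^2$ is $9$-smooth. Finally, $h-f$ and $A-(h-f)$ are nonnegative and $10$-smooth, and at each point one of them is at most $A/2$. Therefore $|\nabla h - \nabla f|^2 \le 10A$.
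\end{proof}

Thus any deterministic method for finding stationary points can be run on the reports, with smoothness constant $9L$ and an initial gap larger by at most $10(\eta+\zeta^2/L)$. A point where $|\nabla h| \le \varepsilon$ has $|\nabla f| \le \varepsilon + 10\sqrt{L\eta+\zeta^2}$, however long the method runs.

\citet*{azagra2021} deduce Kirszbraun's theorem by realizing a Lipschitz map as part of a gradient. Their construction turns Theorem \ref{thm:nonconvex} into a statement about vector-valued maps.

\begin{cor}\label{cor:kirszbraun}
Let $\Phi:\R^d\to\R^m$ be an unknown $L$-Lipschitz map. Suppose that points $x_1,x_2,\dots$ arrive one at a time, each with a vector within $\zeta$ of $\Phi(x_t)$. One can immediately and irrevocably assign to each $x_t$ a vector $z_t$ such that
\[
|z_t - \Phi(x_t)| \le 10\zeta, \qquad |z_s - z_t| \le 9L|x_s-x_t| \qquad \text{for all } s,t.
\]
\end{cor}

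\begin{proof}
At each point $(x,0) \in \R^{d+m}$, prescribe the value $0$ and the gradient $(0,\Phi(x))$. The condition of Theorem \ref{thm:wells} reduces to $|\Phi(x)-\Phi(x')| \le L|x-x'|$, so some $L$-smooth $f$ has these data. The observations give valid replies of a $(0,\zeta)$-oracle for $f$ at the points $(x_t,0)$. Apply Theorem \ref{thm:nonconvex}, and let $z_t$ consist of the last $m$ coordinates of the reported gradient.
\end{proof}

\section{Application to Accelerated Methods}\label{sec:app}

The reduction of \citet{kerger2024} now gives the following transfer theorem. The set $X$ need not be convex.

\begin{cor}\label{cor:transfer}
Let $X \subset B_R$ be compact. Suppose that a deterministic algorithm, given $M$ and $L$, makes $T$ exact queries in $B_R$ and minimizes every convex, $M$-Lipschitz, $L$-smooth function over $X$ to within $\err(T,M,L)$. Run it with parameters $M+\eta/R$ and $KL$ on the reports of a procedure from Theorem \ref{thm:calls} or \ref{thm:upper} that achieves $(K,A)$. For every convex, $M$-Lipschitz, $L$-smooth $f$, its output $\bar x \in X$ satisfies
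\[
f(\bar x) - \min_X f \le \err(T,\ M+\eta/R,\ KL) + 2A .
\]
\end{cor}

\begin{proof}
The run coincides with an exact run on the function $h$ supplied by admissibility. This function is convex, $(M+\eta/R)$-Lipschitz, $KL$-smooth, and within $A$ of $f$ on $X$.
\end{proof}

For convex $X$, accelerated methods have $\err = O(LR^2/T^2)$ \citep{nesterov2005}. Table \ref{tab:acc} lists what each reduction needs in order to reach error $\varepsilon$ with any such method.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Reduction & Oracle calls & Oracle accuracy $\eta$ \\
\hline
\citet{kerger2024} & $d^{1/3}\varepsilon^{-2/3}$ & $d^{-1/3}\varepsilon^{5/3}$ \\
Theorem \ref{thm:calls}(i), passive & $\varepsilon^{-2/3}$ & $\varepsilon$ \\
Theorem \ref{thm:upper} with $K \asymp \log^2T$, passive & $\varepsilon^{-1/2}\log(1/\varepsilon)$ & $\varepsilon^{3/2}\log^3(1/\varepsilon)$ \\
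Theorem \ref{thm:calls}(ii) & $\varepsilon^{-1/2}\log(1/\varepsilon)$ & $\varepsilon$ \\
\hline
\end{tabular}
\caption{Resources sufficient for error $\varepsilon$, up to constants, with $L=R=1$.}
\label{tab:acc}
\end{table}

The last row is optimal up to the logarithm. In high dimension, order $\varepsilon^{-1/2}$ calls are needed even with an exact oracle \citep{nemirovski1983}. Accuracy $\eta = O(\varepsilon)$ is needed on $X = B_1$, because the oracle can hide the sign of a linear function with slope $\eta/2$.

The second row is the best that the bound $O(K/T^2) + 2A$ can give for a passive procedure in high dimension when $\eta \asymp \varepsilon$. Indeed, the first term forces $T \gtrsim \sqrt{K/\varepsilon}$. Applying Theorem \ref{thm:lower} to the first $\min\{T,\lfloor\sqrt{K/\eta}\rfloor\}$ rounds, the second term forces $K \gtrsim \varepsilon^{-1/3}$. Together these give $T \gtrsim \varepsilon^{-2/3}$.

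\section{Discussion}

We have determined the error with which inexact values and gradients of a smooth convex function can be made consistent online. A passive procedure can avoid accumulation while keeping convexity, or while keeping the smoothness constant up to a fixed factor. If it must keep both, the error grows linearly with the number of rounds. The trade-off between these cases is $\eta(1+T/K^2)$. This is a limit on reductions that supply a consistent transcript. It does not restrict algorithms analyzed directly under inexact information, such as that of \citet{daspremont2008}.

Two questions remain. For $K$ below order $\log^2 T$, Theorem \ref{thm:lower} still applies, but we have no matching upper bound. We also do not know whether a bounded number of freely placed calls per round can achieve $K = O(1)$ and $A = O(\eta)$. A positive answer would remove the logarithm from the last row of Table \ref{tab:acc}.

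\end{document}
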